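# The Price of Attacking Graphical Bandits: Optimal Robustness to Action-Aware Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits with a feedback graph in which an adversary corrupts the rewards *after* seeing the chosen arm, using an unknown budget $C$. Without side observations, a sublinear attack of this kind forces linear regret on every no-regret algorithm. We determine how much protection side observations provide, on every undirected graph. The answer depends on the *local gap* $g(a)$, the amount by which the best arm in the neighborhood of $a$ beats $a$. We give an efficient algorithm whose cumulative local gap is $O(C)$ plus a term that is polylogarithmic in the horizon $T$ and never exceeds $\tilde O(\sqrt{\alpha T})$, where $\alpha$ is the independence number. A refinement reduces the leading term to $2C$, which no no-regret algorithm can improve. Consequently, regret of the form $\mathrm{polylog}(T)+O(C)$ is attainable on an instance if and only if every local optimum is global, and the optimal coefficient of $C$ is governed by the largest ratio of gap to local gap. Against the standard adversary, which does not see the current action, the same algorithm has regret $\mathrm{polylog}(T)+O(C)$ with high probability on every instance.

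## Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly plays one of $K$ arms and sees only that arm's reward. Graphical bandits (Mannor and Shamir 2011) add side observations: playing an arm also reveals the rewards of its neighbors in a feedback graph. In applications such as advertising, some of this feedback is fraudulent. Lu, Wang, and Zhang (2021) therefore introduced stochastic graphical bandits with adversarial corruptions and proved an $O(\alpha\ln K\ln T+\alpha C)$ regret bound.

Compared with the $KC$ term of Gupta, Koren, and Talwar (2019), their bound suggests that side observations make a learner more robust. However, their theorem assumes that the adversary moves before seeing the chosen arm. In that model an additive $O(C)$ is attainable even on the empty graph (Hu and Chen 2025), so the graph does not improve the order of the corruption term.

The situation changes if the adversary sees the chosen arm first, as a click bot sees the displayed ad. The experiments of Lu, Wang, and Zhang (2021) in fact use such an adversary, which spends its budget only when the optimal arm is about to be observed. For MAB with an unknown budget, this model admits a strong impossibility result: an attack about as large as the algorithm's uncorrupted regret causes linear regret (Liu and Shroff 2019; He et al. 2022; Wang et al. 2024). This leads to our question: *can side observations overcome this impossibility, and by exactly how much?*

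Let $\Delta(a)$ be the usual gap of arm $a$, and let $g(a)$ be its gap to the best arm in its neighborhood. We show that, against an optimal learner, **each forced pull of arm $a$ costs the attacker $g(a)/2$**. Our results are as follows.

- We give an algorithm that does not know $C$ and whose pulls $I_t$ satisfy $\sum_t g(I_t)=O(C)+\mathrm{polylog}(T)$ against an action-aware adversary. The coefficient of $C$ is an absolute constant, and the second term depends on independent sets rather than on all $K$ arms. In the model of Lu, Wang, and Zhang (2021), the same algorithm satisfies the same bound with $\Delta$ in place of $g$ (Theorem 1).
- We sharpen the leading term to $2C$ and prove a matching lower bound for every graph, every target arm and every no-regret algorithm (Theorems 2 and 3). The match is exact for rewards in $[1/3,2/3]$ and within a factor of two in general.
- We deduce the optimal regret at every attack rate (Corollary 1). If every local optimum is global, the regret is $\mathrm{polylog}(T)+O(\rho C)$ with $\rho=\max_{a:\Delta(a)>0}\Delta(a)/g(a)$. Otherwise a sublinear attack defeats every no-regret algorithm.

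## Related Work

We summarize the two closest lines of research.

### Stochastic Graphical Bandits

Caron et al. (2012) analyzed UCB with side observations. Cohen, Hazan, and Koren (2016) obtained bounds in terms of the independence number by elimination, and Lykouris, Tardos, and Wali (2020) did so for UCB by a layering argument. Marinov, Mohri, and Zimmert (2022) studied instance optimality.

For corruptions chosen before the action, the $\alpha C$ term of Lu, Wang, and Zhang (2021) was reduced to $O(C)$ in expectation by Ito, Tsuchiya, and Honda (2022) and Dann, Wei, and Zimmert (2023), assuming a unique optimal arm. Hu and Chen (2025) removed that assumption at the cost of an additive $\tilde O(K/\Delta_{\min})$. None of these guarantees covers an action-aware adversary.

### Learning under Adversarial Attacks

Action-aware attacks were introduced by Jun et al. (2018) and Liu and Shroff (2019). For MAB, Wang et al. (2024) showed that a known budget costs $\Theta(KC)$. They also showed that, for an unknown budget, an additive bound with a $\sqrt T$ term must be at least quadratic in $C$.

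The closest work is on *attackability*. Wang, Xu, and Wang (2022), for linear bandits, and Balasubramanian et al. (2024), for combinatorial semi-bandits, characterize when a target can be forced at sublinear cost. Our lower bound uses their idea of masking what the target does not reveal, together with the simulation argument of Liu and Shroff (2019). Our main contribution is the defense, which charges the attacker the optimal price for all targets and budgets at once.

The sum $\sum_t g(I_t)$ is a pseudo-regret version of the local swap regret of Bowling and Zinkevich (2012), whose learner observes true utilities. Instances without suboptimal local optima are studied, without corruption, as unimodal bandits (Combes and Proutiere 2014).

## Problem Setup

Let $G$ be an undirected graph on $[K]$, and let $\phi(a)$ consist of $a$ and its neighbors. Write $\mathit{Ind}(G)$ for the family of independent sets and $\alpha$ for the independence number. We assume $K\ge2$ and $T\ge4$.

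An *instance* is a distribution $\nu$ on $[0,1]^K$ with mean $\mu$. In round $t$, a fresh vector $r_t\sim\nu$ is drawn. The learner selects $I_t$ using its past observations and fresh random coins. It then sees the corrupted rewards $\tilde r_t(b)\in[0,1]$ for $b\in\phi(I_t)$. The adversary knows $\nu$, $r_t$ and the whole past, and is of one of two types.

(1) A **blind** adversary fixes $\tilde r_t$ without seeing the learner's coins of round $t$. It pays $c_t=\max_{b\in[K]}|\tilde r_t(b)-r_t(b)|$. This is the model of Lu, Wang, and Zhang (2021).

(2) An **aware** adversary also sees those coins and $I_t$. It pays only $c_t=\max_{b\in\phi(I_t)}|\tilde r_t(b)-r_t(b)|$.

Every upper bound for aware adversaries therefore also holds for blind ones. We write $C(J)=\sum_{t\in J}c_t$ and $C=C([T])$. The learner knows neither $C$ nor the type of the adversary. Fix an optimal arm $a^*$ and let $\Delta(a)=\mu(a^*)-\mu(a)$.

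**Definition 1 (Local Gap)** *The local gap of $a$ is $g(a)=\max_{b\in\phi(a)}\mu(b)-\mu(a)$. An arm with $g(a)=0<\Delta(a)$ is called a trap.*

**Definition 2 (Regret and Local Regret)** *The regret and the local regret are*
$$\mathrm R(T)=\sum_{t=1}^T\Delta(I_t),\qquad \mathrm L(T)=\sum_{t=1}^T g(I_t).$$
*An algorithm is no-regret on $G$ if $\mathbb E[\mathrm R(T)]=o(T)$ on every uncorrupted instance.*

## Algorithm

Robust elimination methods protect a few exploratory samples by taking them at random times. An aware adversary recognizes those samples, and by falsifying them it can misdirect a much longer exploitation phase. One could instead test each arm against its neighbors using only that arm's own pulls, but running $K$ such tests gives up the benefit of the graph.

Our algorithm, *optimism with self-checking and audited records* (Oscar), keeps a pool $\mathcal P$ of *records*. A record describes the neighborhood of one arm as seen from that arm. Three mechanisms act on the pool.

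- **Cancellation.** When a new batch of samples contradicts a record, at least one of them was corrupted. We delete the record that produced the batch and penalize the contradicted one by the same weight. As in the majority vote of Boyer and Moore (1991), the adversary pays for the loss whichever side was false.
- **Reuse.** To learn about the most optimistic arm, we continue playing a neighbor that still looks locally optimal, if there is one. This keeps only $O(\alpha)$ records at each precision.
- **Audits.** Each record is retested at random times, as in the subsampling of Lykouris, Mirrokni, and Paes Leme (2018). The sampling rate halves after a pass and doubles after a failure, a schedule adapted from Auer and Chiang (2016). A blind adversary must then keep paying to keep a false record alive.

Set $N=\lceil\log_2T\rceil$, $\lambda=\lceil2\ln(6KT/\delta)\rceil$ and $\Lambda=N\lambda$. For each *level* $j\ge0$, let
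$$\epsilon_j=2^{-j},\qquad n_j=\Lambda4^j,\qquad k_j=\lambda4^j,\qquad w_j=n_j\epsilon_j=\Lambda2^j .$$
A record $S$ has an arm $a_S$, a level $j_S$, and estimates $m_S(b)$ for $b\in\phi(a_S)$. It also has a penalty $\pi_S$, an audit index $h_S$, a batch buffer and an audit buffer. It is either *open* or *frozen*. Write $\epsilon_S=\epsilon_{j_S}$, and define the slope of $S$ and the index of an arm $b$ by
$$\sigma_S=\max_{b\in\phi(a_S)}m_S(b)-m_S(a_S),\qquad U(b)=\min_{S\in\mathcal P:\,b\in\phi(a_S)}\big(m_S(b)+6\epsilon_S\big),$$
where $\min\varnothing=\infty$.

**Algorithm 1** Oscar

**Input:** confidence $\delta\in(0,1)$, horizon $T$. Start with $\mathcal P=\varnothing$. In each round:

1. Give weight $1$ to the option "main", and weight $2^{-h_S}$ to each $S\in\mathcal P$ with $j_S\ge1$ and $h_S<N$. Draw one option with probability proportional to its weight.
2. If "main" is drawn (a *main round*):
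   - (a) Choose $a^\circ\in\arg\max_bU(b)$. Let $S$ be any open record with $a_S\in\phi(a^\circ)$. If none exists, add an open record $S$ with $a_S=a^\circ$, $j_S=\pi_S=h_S=0$ and $m_S\equiv1/2$.
   - (b) Play $a_S$ and add the observation to the batch buffer of $S$. Let $j=j_S$. If this buffer now holds $n_{j+1}$ samples, let $m'$ be their average and perform (c) or (d).
   - (c) *Reject* the batch if some $S'\in\mathcal P$ with $j_{S'}\ge j$, possibly $S$ itself, has $|m'(b)-m_{S'}(b)|>3\epsilon_{j+1}$ for some $b\in\phi(a_S)\cap\phi(a_{S'})$. In that case add $w_j$ to the penalty of one such $S'$ and delete $S$.
   - (d) Otherwise *accept* it: set $j_S\leftarrow j+1$, $m_S\leftarrow m'$ and $\pi_S,h_S\leftarrow0$, and empty both buffers. Freeze $S$ if now $\sigma_S>24\epsilon_S$.
3. If a record $S$ of level $j$ is drawn, play $a_S$ and add the observation to its audit buffer. When this buffer holds $k_j$ samples, test it as follows and empty it.
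   - (a) The audit *passes* if its average is within $2\epsilon_j$ of $m_S$ on all of $\phi(a_S)$. Then set $h_S\leftarrow h_S+1$.
   - (b) Otherwise it *fails*. Then set $h_S\leftarrow\max(h_S-1,0)$ and add $w_j/N$ to $\pi_S$.
4. Delete every record $S$ with $\pi_S\ge w_{j_S}$.

Oscar runs in polynomial time and needs neither $\alpha$ nor advance knowledge of $G$. For $f\in\{\Delta,g\}$, define
$$H(f)=\max_{\mathcal I\in\mathit{Ind}(G)}\sum_{a\in\mathcal I:\,f(a)>0}\frac1{f(a)},\qquad B(f)=\min\Big\{\Lambda H(f)\log_2(2\alpha),\ \sqrt{\alpha\Lambda T}\Big\}.$$
From here on, $O(\cdot)$ hides only absolute constants.

**Theorem 1** *For every graph, instance and adversary, Oscar satisfies the following with probability at least $1-\delta$.*

*(a) Against an aware adversary, $\mathrm L(T)=O\big(C+B(g)\big)$.*

*(b) Against a blind adversary, $\mathrm R(T)=O\big(C+B(\Delta)\big)$.*

To obtain the exact coefficient of $C$, we monitor the observed local regret. For an interval $J$ of rounds, let
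$$\hat{\mathrm L}(J)=\sum_{a\in[K]}\max_{b\in\phi(a)}\sum_{t\in J:\,I_t=a}\big(\tilde r_t(b)-\tilde r_t(a)\big).\tag{1}$$
Put $\iota=\ln(KT/\delta)$ and $W=c_0K\sqrt{T\iota}$, where $c_0$ is a sufficiently large absolute constant.

**Algorithm 2** Oscar+

1. Run Oscar with confidence $\delta/4$ until $\hat{\mathrm L}$, computed over this stage, exceeds $W$.
2. Keep one copy of the bandit algorithm Exp3.P (Auer et al. 2002) for each arm $a$, with current distribution $q_{t,a}$. Find a distribution $p_t$ with $p_t=\sum_ap_t(a)q_{t,a}$. Draw $A_t\sim p_t$, play $I_t\sim q_{t,A_t}$, and update only copy $A_t$. Continue until $\hat{\mathrm L}$, computed over this stage, exceeds $W$.
3. Keep one copy of Hedge over $\phi(a)$ for each arm $a$, and start at any arm. In round $t$, let $p_t$ be the distribution that copy $I_t$ holds before the round. Play $I_t$, update that copy with $\tilde r_t$, and move to $I_{t+1}\sim p_t$.

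Stage 2 is the swap-regret reduction of Blum and Mansour (2007), in the sampled form of Ito (2020).

**Theorem 2** *With probability at least $1-\delta$, Oscar+ satisfies the bounds of Theorem 1 and, against an aware adversary,*
$$\mathrm L(T)\le2C+O\big(K\sqrt{T\ln(KT/\delta)}\big).$$

**Theorem 3** *Fix a graph, an instance $\nu$, an arm $b$ and $\eta\in(0,1/6]$. Let $\theta=1/2$ if $\nu$ is supported on $[1/3,2/3]^K$, and let $\theta=1$ otherwise. There is an instance $\nu'$ with the following property. Suppose that an algorithm has expected regret $R'$ over $T$ uncorrupted rounds of $\nu'$. Then for every $n\le T$ there is an aware attack on $\nu$ with*
$$\mathbb E[C]\le\big(\theta g(b)+\eta\big)n+R'/\eta,\qquad \mathbb E\big[\#\{t:I_t=b\}\big]\ge n-R'/\eta .$$

These theorems determine the ordinary regret under attack. Assume that some arm is suboptimal, and define
$$\psi(x)=\max\Big\{\sum_ap(a)\Delta(a):\ p\text{ is a distribution on }[K],\ \sum_ap(a)g(a)\le x\Big\},\qquad\rho=\max_{a:\Delta(a)>0}\frac{\Delta(a)}{g(a)} .$$
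For a given algorithm, let $V_T(x)$ be the supremum of $\mathbb E[\mathrm R(T)]/T$ over aware adversaries with $\mathbb E[C]\le xT$.

**Corollary 1** *Fix a graph and an instance, and let $\theta$ be as in Theorem 3.*

*(i) For every $x>0$, Oscar+ with $\delta=1/T$ has $\limsup_TV_T(x)\le\psi(2x)$, and every no-regret algorithm has $\liminf_TV_T(x)\ge\psi(x/\theta)$.*

*(ii) If there is no trap, both algorithms satisfy $\mathrm R(T)=O\big(\rho C+\rho B(g)\big)$ with probability at least $1-\delta$ against an aware adversary.*

*(iii) If $b$ is a trap, every no-regret algorithm suffers expected regret at least $(\Delta(b)-o(1))T$ under some aware attack with $\mathbb E[C]=o(T)$.*

**Remark 1** Since $\psi(x)=\rho x$ for small $x$ when there is no trap, the factor $\rho$ multiplying $C$ in (ii) is optimal on each instance. On the complete graph $\rho=1$. On the empty graph every suboptimal arm is a trap, which recovers the impossibility result for MAB.

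**Remark 2** Sparse graphs can give strong protection. On the hypercube $\{0,1\}^d$ with means additive across coordinates, $\rho\le d=\log_2K$, although $\alpha=K/2$. On an Erdős–Rényi graph with edge probability $p$, every $\phi(a)$ contains one of the $m$ best arms with probability at least $1-K(1-p)^m$. In that event Theorem 1(a) bounds the regret to the $m$-th best arm, whether or not there are traps.

**Remark 3** The quantity $H(\Delta)$ is the one that appears in the bound of Lu, Wang, and Zhang (2021). Theorem 1(b) replaces their $\alpha C$ by $C$ at the cost of logarithmic factors in the other term. Thus optimal resistance to aware adversaries is compatible with additive $O(C)$ robustness in their model.

## Theoretical Analysis

We prove the three theorems and the corollary in order.

### Preliminaries

For each record $S$ ever created, let $\ell_S$ be its level when it is deleted or when the game ends. For a main round $t$, let $j(t)$ be the level of the record played, before any update in that round. The following proposition is proved in Appendix A.

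**Proposition 1** *Oscar always satisfies (i) and (ii). It satisfies (iii) and (iv) with probability at least $1-\delta$.*

*(i) Each record $S$ is played at most $10n_{\ell_S}$ times, including audits.*

*(ii) At any time, the records of a given level in $\mathcal P$ can be split into nine classes, each consisting of records with distinct, pairwise nonadjacent arms.*

*(iii) $\sum_{S\text{ deleted}}w_{\ell_S}\le8C$.*

*(iv) Let $f=g$, or let $f=\Delta$ and the adversary be blind. There are numbers $y_t\ge0$ with $\sum_ty_t\le278C$ such that $f(I_t)\le31\epsilon_{j(t)}+y_t$ in every main round.*

### Proof of Theorem 1

Take $f$ as in (iv). By (i),
$$\sum_{t=1}^Tf(I_t)\le10\sum_Sn_{\ell_S}f(a_S).\tag{2}$$
Consider a record with $f(a_S)>0$, and write $\ell=\ell_S$. We distinguish three cases.

(1) $f(a_S)>124\epsilon_\ell$. Then $\ell\ge1$. In each of the $n_\ell$ rounds of the last accepted batch of $S$, (iv) gives $y_t\ge f(a_S)-62\epsilon_\ell\ge f(a_S)/2$. Batches are disjoint, so these records contribute at most $556C$ to the sum on the right of (2).

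(2) $f(a_S)\le124\epsilon_\ell$ and $S$ is deleted. Then $n_\ell f(a_S)\le124w_\ell$. By (iii), these records contribute at most $992C$.

(3) $f(a_S)\le124\epsilon_\ell$ and $S$ is in the final pool. Then $n_\ell f(a_S)\le\min\{124w_\ell,\ 124^2\Lambda/f(a_S)\}$. By (ii), the total contribution $Z_\ell$ of such records at level $\ell$ satisfies
$$Z_\ell\le9\cdot124\,\Lambda\min\big\{\alpha2^\ell,\ 124H(f)\big\}.\tag{3}$$

Since $1/f(a_S)\le H(f)$, we have $Z_\ell=0$ unless $2^\ell\le124H(f)$. The levels with $\alpha2^\ell\le124H(f)$ give a geometric sum of order $\Lambda H(f)$. At most $1+\log_2\alpha$ other levels contribute. Hence $\sum_\ell Z_\ell=O(\Lambda H(f)\log_2(2\alpha))$.

For the gap-free bound, put $z=\sqrt{T/(\alpha\Lambda)}$. If $z<1$, the left side of (2) is at most $T\le\sqrt{\alpha\Lambda T}$. Otherwise, by (3), the levels with $2^\ell\le z$ contribute $O(\alpha\Lambda z)$. At a level $\ell\ge1$ there are at most $T/n_\ell$ records, so $Z_\ell\le124T2^{-\ell}$. The levels with $2^\ell>z$ therefore contribute $O(T/z)$. Both terms are $O(\sqrt{\alpha\Lambda T})$. □

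### Proof of Theorem 2

We use two standard facts about adaptively generated rewards in $[0,1]$.

- Hedge with learning rate $\sqrt{8\ln K/T}$ and at most $K$ experts has regret at most $\sqrt{(T\ln K)/2}$ over any $n\le T$ steps (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).
- Exp3.P tuned for $n$ steps has realized regret $O(\sqrt{Kn\ln(K/\delta')})$ with probability $1-\delta'$ (Bubeck and Cesa-Bianchi 2012, Theorem 3.2). We run it with the doubling trick. A union bound over prefixes then gives regret $O(\sqrt{Kn\ln(KT/\delta')})$ for all $n\le T$ simultaneously.

Let $J_1,J_2,J_3$ be the three stages, and let $\mathrm L(J)$ and $\mathrm R(J)$ denote sums over $J$. We allot failure probability $\delta/4$ to each of the four steps below.

*Monitoring.* Replacing $\tilde r_t$ by $\mu$ in (1) gives $\mathrm L(J)$. Apply Azuma's inequality to $\mathbb 1\{I_t=a\}(r_t(b)-r_t(a)-\mu(b)+\mu(a))$, with a union bound over pairs of arms and intervals. This gives
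$$|\hat{\mathrm L}(J)-\mathrm L(J)|\le2C(J)+\xi\quad\text{for all }J,\qquad\text{where }\xi=O(K\sqrt{T\iota}).\tag{4}$$
For a blind adversary, define $\hat{\mathrm R}(J)$ by (1) with the maximum taken over all $b\in[K]$. Then (4) also holds for $\hat{\mathrm R}$ and $\mathrm R$. We take $c_0$ large enough that $W\ge2\xi$. One round increases $\hat{\mathrm L}$ by at most $1$, so
$$\mathrm L(J_i)\le2C(J_i)+W+1+\xi,\qquad i=1,2.\tag{5}$$

*Stage 3.* Let $b(a)$ be a best arm in $\phi(a)$. For $t\in J_3$,
$$g(I_t)=\big[\mu(b(I_t))-\langle p_t,\mu\rangle\big]+\big[\langle p_t,\mu\rangle-\mu(I_{t+1})\big]+\big[\mu(I_{t+1})-\mu(I_t)\big].$$
The last bracket telescopes to at most $1$. The middle bracket is a bounded martingale difference. In the first bracket, replacing $\mu$ by $r_t$ adds another bounded martingale difference, because $I_t$ and $p_t$ do not depend on $r_t$. Replacing $r_t$ by $\tilde r_t$ then costs at most $2c_t$, since only arms in $\phi(I_t)$ occur. What remains is at most the sum of the regrets of the $K$ copies of Hedge. By Azuma's inequality, $\mathrm L(J_3)\le2C(J_3)+O(W)$. Together with (5), this proves
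$$\mathrm L(T)\le2C+O(W).\tag{6}$$

*Stage 2 against a blind adversary.* Given the past and $\tilde r_t$, both $A_t$ and $I_t$ have law $p_t$. By Azuma's inequality,
$$\sum_{t\in J}\big(\mathbb 1\{I_t=a\}-\mathbb 1\{A_t=a\}\big)\tilde r_t(b)=O(\sqrt{T\iota})$$
for all $a,b$ and all prefixes $J$ of $J_2$. Hence $\hat{\mathrm R}(J)$ exceeds the sum of the regrets of the copies of Exp3.P by at most $O(K\sqrt{T\iota})$. If copy $a$ has been used $T_a$ times, that sum is $O(\sum_a\sqrt{KT_a\iota})=O(K\sqrt{T\iota})$. For large $c_0$ we obtain $\hat{\mathrm L}(J)\le\hat{\mathrm R}(J)\le W$. Stage 3 is therefore never reached, and
$$\mathrm R(T)\le\mathrm R(J_1)+2C+W+\xi.\tag{7}$$

*Stage 1.* Theorem 1 applies to $J_1$, as we may imagine Oscar continuing to round $T$ without further corruption. If Stage 1 lasts for the whole game, we are done. Otherwise (4) gives $W/2\le\mathrm L(J_1)+2C$. Thus $W=O(C+B(g))$. For a blind adversary we also have $W=O(C+B(\Delta))$, since $\mathrm L\le\mathrm R$. Substituting in (6) and (7) recovers both bounds of Theorem 1. □

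### Proof of Theorem 3

Let $s=\min\{1,\theta g(b)+\eta\}$. For $r$ in the support of $\nu$, set $F(r)(a)=0$ if $a\notin\phi(b)$. For $a\in\phi(b)$, set
$$F(r)(a)=\begin{cases}(1-s)r(a)+s\,\mathbb 1\{a=b\},&\theta=1,\\ r(a)+s\,\mathbb 1\{a=b\}-s\,\mathbb 1\{a\ne b\},&\theta=1/2.\end{cases}$$
In the second case $s\le1/3$, so $F(r)\in[0,1]^K$ in both cases.

Let $\nu'$ be the law of $F(r)$. Under $\nu'$, arm $b$ beats each of its neighbors by at least $s-(1-s)g(b)\ge\eta$ in the first case, and by at least $2s-g(b)\ge\eta$ in the second. It beats every other arm by at least $s\ge\eta$. So on $\nu'$ the algorithm makes at most $R'/\eta$ pulls other than $b$ in expectation.

The adversary reports $F(r_t)$ in the first $n$ rounds and then stops. During these rounds the learner's history has the same law as under $\nu'$. A pull of $b$ costs the adversary at most $s$, and any other pull costs at most $1$. Both claims follow. □

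### Proof of Corollary 1

The function $\psi$ is nondecreasing, concave and continuous. Taking $p$ to be the empirical distribution of the pulls shows that $\mathrm R(T)\le T\psi(\mathrm L(T)/T)$. Theorem 2 with $\delta=1/T$ gives $\mathbb E[\mathrm L(T)]\le2\mathbb E[C]+o(T)$. Jensen's inequality now yields the upper bound in (i).

For the lower bound, fix $0<x'<x$, a distribution $p$ attaining $\psi(x'/\theta)$, and a positive $\eta<\min\{x-x',1/6\}$. The adversary draws $b\sim p$ and runs the attack of Theorem 3 with $n=T$. Its expected cost is at most $(x'+\eta)T+o(T)\le xT$ for large $T$. The expected regret is at least $T\psi(x'/\theta)-o(T)$. Now let $x'\to x$.

Part (ii) follows from $\Delta\le\rho g$. Part (iii) follows from Theorem 3 with $n=T$ and with $\eta$ tending to zero sufficiently slowly. □

## Conclusion and Future Work

Side observations protect a learner against an adversary that sees its actions, and the local gap measures this protection. One algorithm charges the attacker the optimal price on every instance without knowing its budget. The same algorithm has polylogarithmic regret without corruption and an additive $O(C)$ term against blind corruption.

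We have not optimized the absolute constants in Theorem 1 or evaluated the algorithms empirically. Two theoretical questions remain. One is whether $\mathrm L(T)\le2C+\tilde O(\sqrt{\alpha T})$ is attainable, since our exact coefficient comes with a remainder of order $K\sqrt T$. The other is which parameter should replace $\alpha$ in Theorem 1(a) for directed graphs.

## A Proof of Proposition 1

A *version* is a record during the period that it spends at one level. A version $X$ of level $j\ge1$ is created by an accepted batch, whose set of $n_j$ rounds we denote by $\mathcal B_X$. We say that a batch of intended size $n_j$ has level $j$. The *window* of an audit is the interval of rounds in which that audit is eligible to be drawn in Step 1.

The first three lemmas are deterministic.

**Lemma 1** *Each record $S$ is played at most $10n_{\ell_S}$ times.*

*Proof.* When an audit of a version begins, the version has had at most $N-1$ failures and has $h_S\le N-1$. It has therefore had at most $2N-2$ passes. So a version of level $j\ge1$ has at most $3N$ audits, which use at most $3Nk_j=3n_j$ rounds. With $\ell=\ell_S$, the total number of plays is at most
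$$\sum_{j=1}^{\ell+1}n_j+3\sum_{j=1}^{\ell}n_j\le\Big(\frac{16}3+4\Big)n_\ell\le10n_\ell.\qquad\square$$

Next we show that the records in the pool agree with one another, whatever the adversary does.

**Lemma 2** *If $S,S'\in\mathcal P$, $j_{S'}\le j_S$ and $b\in\phi(a_S)\cap\phi(a_{S'})$, then*
$$|m_S(b)-m_{S'}(b)|\le6\epsilon_{S'}-3\epsilon_S.\tag{8}$$
*Consequently, for all $S\in\mathcal P$ and $b\in\phi(a_S)$,*
$$|U(b)-m_S(b)|\le6\epsilon_S.\tag{9}$$

*Proof.* We prove (8) by induction over time. Deletions preserve it. So does the creation of a level-$0$ record, since the right side is then at least $3$.

Suppose that $S$ moves from level $j$ to level $j+1$ with new estimates $m'$, and let $S'\ne S$. If $j_{S'}\ge j+1$, acceptance gives
$$|m'(b)-m_{S'}(b)|\le3\epsilon_{j+1}\le6\epsilon_{j+1}-3\epsilon_{S'}.$$
If $j_{S'}\le j$, the comparison of the batch with $S$ itself and the induction hypothesis give
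$$|m'(b)-m_{S'}(b)|\le3\epsilon_{j+1}+6\epsilon_{S'}-3\epsilon_j=6\epsilon_{S'}-3\epsilon_{j+1}.$$
This proves (8).

The upper bound on $U(b)$ in (9) holds by definition. For the lower bound, take any $S'$ with $b\in\phi(a_{S'})$. By (8), $m_{S'}(b)+6\epsilon_{S'}\ge m_S(b)$ if $j_{S'}\le j_S$, and $m_{S'}(b)\ge m_S(b)-6\epsilon_S$ otherwise. □

**Lemma 3** *Statement (ii) of Proposition 1 holds.*

*Proof.* A record is created at $a^\circ$ only when no open record has its arm in $\phi(a^\circ)$, and frozen records never reopen. The open records therefore form one class.

Now consider the frozen records of level $j$, and put $\epsilon=\epsilon_j$. Each had slope at most $48\epsilon$ at level $j-1$, and its estimates then moved by at most $3\epsilon$. Its slope thus lies in $(24\epsilon,54\epsilon]$.

Let $S'$ and $S$ be two such records with $a_S\in\phi(a_{S'})$, where $S$ was created later. At that moment $S'$ was already frozen, since otherwise no record would have been created. Also, $a_S$ maximized $U$. Let $b$ maximize $m_{S'}$. By (9) at that moment,
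$$m_{S'}(a_S)\ge U(a_S)-6\epsilon\ge U(b)-6\epsilon\ge m_{S'}(b)-12\epsilon>m_{S'}(a_{S'})+12\epsilon.$$
The slope bound gives $m_{S'}(a_S)\le m_{S'}(a_{S'})+54\epsilon$. Now that both records have level $j$, (8) gives $|m_S(a_S)-m_{S'}(a_S)|\le3\epsilon$. Therefore
$$9\epsilon<m_S(a_S)-m_{S'}(a_{S'})\le57\epsilon.$$
Color each frozen record by $\lfloor m_S(a_S)/(9\epsilon)\rfloor\bmod8$. For $S$ and $S'$ the floors differ by an integer between $1$ and $7$, so their colors differ. This gives eight more classes. □

We now collect the concentration bounds.

**Lemma 4** *With probability at least $1-\delta$, the following statements hold.*

*(a) For every completed batch or audit of level $j$ and every arm $b$, the average of $r_t(b)$ over its samples is within $\epsilon_j/2$ of $\mu(b)$.*

*(b) Suppose that the adversary is blind. For every audit, completed or not, of level $j$, weight $q$ and window $J$, the corruption in its sample rounds is at most $2qC(J)+\lambda$. Moreover, $J$ contains at most $4k_j/q$ main rounds.*

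*Proof.* (a) Each round supplies the first sample of at most one batch or audit. Fix this round and an arm $b$, and condition on the past and on the learner's coins in that round. This determines the level $j$ and the intended size $n\ge k_j$. Whether a round $t$ supplies a sample is decided independently of $r_t$. By the Azuma–Hoeffding inequality applied to the successive samples, the probability of completion with deviation above $\epsilon_j/2$ is at most $2e^{-n\epsilon_j^2/2}\le2e^{-\lambda/2}$. The union bound over rounds and arms is at most $\delta/3$.

(b) At most one window opens in each round. Fix that round. Within the window, let $Y_t$ indicate a sample of this audit and let $M_t$ indicate a main round. Condition on the past, $r_t$ and $\tilde r_t$. Since the adversary is blind, these two events are disjoint and have probabilities $qp$ and $p$ for some $p\le1$. Using $c_t\le1$ and $q\le1$, we get
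$$\mathbb E\,e^{c_tY_t}\le1+q(e^{c_t}-1)\le e^{2qc_t},\qquad\mathbb E\,e^{qM_t/3-Y_t}=1+p(e^{q/3}-1)-pq(1-e^{-1})\le1 .$$
Hence $\exp\sum_t(c_tY_t-2qc_t)$ and $\exp\sum_t(qM_t/3-Y_t)$ are supermartingales. Each exceeds $e^\lambda$ at the end of the window with probability at most $e^{-\lambda}$. The first bound gives the claim on corruption. The second gives $\sum_tM_t\le3(k_j+\lambda)/q\le4k_j/q$, because $k_j\ge4\lambda$. The union bound is $2Te^{-\lambda}\le\delta/3$. □

From now on we assume the event of Lemma 4. The next lemma shows that the adversary pays for all deleted records.

**Lemma 5** *We have $\sum_{S\text{ deleted}}w_{\ell_S}\le8C$.*

*Proof.* Call a completed batch, a completed audit or a version of level $j$ *accurate* if all its estimates are within $\epsilon_j$ of $\mu$. Versions of level $0$ are accurate. By Lemma 4(a), an inaccurate batch of level $j$ contains corruption at least $w_j/2$, and an inaccurate audit contains at least $w_j/(2N)$.

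An accurate batch of level $j+1$ and an accurate version of level at least $j$ differ by at most $\epsilon_{j+1}+\epsilon_j=3\epsilon_{j+1}$. An accurate audit of an accurate version passes. Hence every penalty is of at least one of three kinds.

- It is issued by an inaccurate rejected batch. Its size $w_j=w_{j+1}/2$ is at most the corruption in that batch.
- It is issued by an inaccurate audit. Its size is at most twice the corruption in that audit.
- It is received by an inaccurate version $X$, say of level $j$. Each penalty to $X$ is at most $w_j$, and $X$ is deleted once the total reaches $w_j$. So the total is at most $2w_j\le4C(\mathcal B_X)$.

Rejected batches, audits and accepted batches use disjoint rounds, so all penalties sum to at most $4C$. A deleted record $S$ either issued a penalty of $w_{\ell_S}$ or received at least that amount. Each penalty is counted at most twice in this way, which proves the lemma. □

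Finally, we show that a blind adversary cannot suppress the index of $a^*$ for long. Let $U_t$ be the index at the start of round $t$, and let $D_t=\max\{0,\mu(a^*)-U_t(a^*)\}$.

**Lemma 6** *Against a blind adversary, $\sum_{t\text{ main}}D_t\le274C$.*

*Proof.* Call a version $X$ of level $j$ *deceptive* if $a^*\in\phi(a_X)$ and
$$x_X:=\mu(a^*)-m_X(a^*)>6\epsilon_j .$$
This forces $j\ge1$. Let $J_X$ be the interval of rounds at whose start $X$ is in the pool, and let $M_X$ be the number of main rounds in $J_X$. We first show that
$$x_XM_X\le9C(\mathcal B_X)+64C(J_X).\tag{10}$$

Write $x=x_X$. Lemma 4(a) gives $n_j(x-\epsilon_j/2)\le C(\mathcal B_X)$, and hence
$$n_jx\le\tfrac{12}{11}C(\mathcal B_X).\tag{11}$$
Consider a passed audit of $X$ with weight $1/s$ and window $J$. Its observed average for $a^*$ is at most $\mu(a^*)-x+2\epsilon_j$. By Lemma 4,
$$k_j\big(x-\tfrac52\epsilon_j\big)\le2C(J)/s+\lambda.$$
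Since $\lambda\le k_j\epsilon_j/2$ and $x>6\epsilon_j$, this gives $k_jsx\le4C(J)$. Let $s_1,s_2,\dots$ be the inverse weights of the audits of $X$, and let $P$ be their sum over the passed audits. The windows are disjoint subsets of $J_X$, so
$$k_jPx\le4C(J_X).\tag{12}$$

We have $s_1=1$. After a pass $s_{i+1}=2s_i$, and after a failure $s_{i+1}\le(s_i+1)/2$. There are at most $N$ failures, so
$$\sum_is_i\le1+2P+\tfrac12\Big(\sum_is_i+N\Big),\qquad\text{which gives}\qquad\sum_is_i\le2N+4P.$$
If the audit index never reaches $N$, the windows cover $J_X$, and Lemma 4(b) gives
$$M_X\le4k_j\sum_is_i\le8n_j+16k_jP.$$
If the index reaches $N$, then $P\ge2^{N-1}\ge T/2$, and $M_X\le8n_j+16k_jP$ holds trivially. Multiplying by $x$ and using (11) and (12) proves (10).

Whenever $D_t>0$, the version attaining the minimum in $U_t(a^*)$ is deceptive. Moreover, by (9), *every* deceptive version $X$ with $t\in J_X$ satisfies
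$$D_t\le x_X+6\epsilon_X\le2x_X.$$
Choose a minimal family $\mathcal X$ of deceptive versions whose intervals cover all rounds with $D_t>0$. By minimality, each round lies in at most two of these intervals. The batches $\mathcal B_X$ are disjoint. By (10),
$$\sum_{t\text{ main}}D_t\le2\sum_{X\in\mathcal X}x_XM_X\le2(9+2\cdot64)C=274C.\qquad\square$$

**Lemma 7** *Statement (iv) of Proposition 1 holds.*

*Proof.* In a main round with $j(t)=0$, take $y_t=0$. Otherwise let $X$ be the version played, let $j=j(t)$, and put $e_t=C(\mathcal B_X)/n_j$. Each version is played in at most $n_{j+1}=4n_j$ main rounds, so $\sum_te_t\le4C$.

By Lemma 4(a), all estimates of $X$ are within $\epsilon_j/2+e_t$ of $\mu$. Since $X$ is open, its slope is at most $24\epsilon_j$. Hence
$$g(I_t)\le25\epsilon_j+2e_t,$$
and for $f=g$ we take $y_t=2e_t$.

For $f=\Delta$, recall that $a^\circ$ maximizes $U_t$ and lies in $\phi(a_X)$. Thus
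$$\mu(a^*)-D_t\le U_t(a^\circ)\le m_X(a^\circ)+6\epsilon_j\le m_X(a_X)+30\epsilon_j\le\mu(I_t)+31\epsilon_j+e_t.$$
We take $y_t=e_t+D_t$. By Lemma 6, these numbers sum to at most $278C$. □

Lemmas 1, 3, 5 and 7 are the four statements of Proposition 1.
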